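# The Gradient Method for Convex Feasibility on Hadamard Manifolds: Compactness Can Be Dropped Only up to Dimension Two

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider the gradient method applied to a weighted sum of squared distances to finitely many closed convex subsets of a Hadamard manifold. Cruz Neto, Melo, Sousa and Souza proved linear convergence when the sets are boundedly linearly regular and their intersection is non-empty and compact. We show that compactness cannot be removed from dimension three on. For every Armijo parameter we construct a three-dimensional Hadamard manifold, with curvature unbounded below, and two sets satisfying the Slater condition. From a suitable starting point, the Armijo search always accepts the unit step, yet the iterates tend to infinity and stay away from the intersection. On Hadamard surfaces, in contrast, the Armijo method converges for any finite number of sets with a common point, with no lower curvature bound. The convergence is linear under bounded linear regularity, which we show to follow from the Slater condition.

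**Keywords** Convex feasibility problem · Gradient method · Kurdyka–Łojasiewicz inequality · Slater condition · Hadamard manifolds

**Mathematics Subject Classification** 65K10 · 90C25 · 53C20

## 1 Introduction

A classical way of finding a common point of closed convex sets $C_1,\dots,C_n\subset\mathbb R^d$ is to project onto each set and average the results. This barycentric projection method is the gradient method with unit step for a weighted sum of squared distances. It converges whenever $C=\bigcap_iC_i$ is non-empty, and it does so linearly when $C$ has an interior point (the Slater condition); see Bauschke and Borwein [2]. Bolte et al. [5] obtain the linear rate by passing from an error bound to a Kurdyka–Łojasiewicz (KL) inequality.

Cruz Neto, Melo, Sousa and Souza [7] carried this approach over to Hadamard manifolds. For boundedly linearly regular sets, their Theorem 5.1 gives convergence of the iterates and linear decay of both the objective and the distance to $C$. It has one hypothesis with no Euclidean counterpart: $C$ must be compact. They also leave open how the Slater condition is related to bounded linear regularity on a manifold.

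Compactness is used only to keep the iterates bounded. A curvature assumption can do the same job, as shown by Cruz Neto, Lima and Oliveira [6] for nonnegative curvature and by Ferreira, Louzeiro and Prudente [8] for curvature bounded below. The global convergence theorem of Wang et al. [15] needs no curvature bound, but it assumes that a cluster point exists. Other projection methods need none of these hypotheses. Examples are cyclic projections [7, Corollary 5.1] and the variant that takes the metric barycenter of the projections (Bërdëllima [3]).

Here we determine the dimensions in which the compactness hypothesis of [7, Theorem 5.1] can simply be deleted. Our results are the following.

- In dimension three it cannot be deleted, even for two sets satisfying the Slater condition. For every sufficient decrease parameter $\alpha\in(0,1)$ and every constant stepsize $t\in(0,2)$, there is an example in which all three conclusions of that theorem fail (Theorem 5.1 below).
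- In dimension two it can be deleted, for any number of sets (Theorem 3.1). The key is an inequality of KL type that requires no error bound and whose constants depend only on the weights.
- On every finite-dimensional Hadamard manifold, the Slater condition implies bounded linear regularity (Proposition 2.1). This is the elementary part of the paper. It adapts the Euclidean argument going back to Gubin, Polyak and Raik [10]. For a related transversality result for two sets, see Lewis, López-Acedo and Nicolae [12].

Two ingredients of the example are borrowed. Almost parallel convex sets with rapidly decreasing heights are used in Hundal's example for alternating projections [11]. The smoothing of a cone angle larger than $2\pi$ follows Gromov and Thurston [9]. A different failure of a projection method in nonpositive curvature, the loss of asymptotic regularity of cyclic projections, was found by Lytchak and Petrunin [13].

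Section 2 fixes notation and treats the Slater condition. Section 3 deals with surfaces. Section 4 prepares the geometry of the example, which is built in Sect. 5. Section 6 contains final comments.

## 2 Notation and Basic Concepts

Hadamard manifolds are smooth and finite-dimensional. The standard facts that we use can be found in [1, 14], and those on warped products in [4].

Let $C_1,\dots,C_n$ be closed convex subsets of a Hadamard manifold $M$ with $C=\bigcap_iC_i\ne\emptyset$. Write $P_i$ for the projection onto $C_i$, and set $d_i=\operatorname{dist}(\cdot,C_i)$ and $v_i(x)=\exp_x^{-1}P_i(x)$. Given weights $\alpha_i>0$ with sum one, let $a=\min_i\alpha_i$ and
$$f=\frac12\sum_i\alpha_id_i^2,\qquad\text{so that}\qquad-\operatorname{grad}f=\sum_i\alpha_iv_i. \tag{1}$$
The functions $d_i$ and $f$ are convex. Each $P_i$ is nonexpansive, so $\operatorname{grad}f$ is Lipschitz on bounded sets. The gradient method is
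$$x^{k+1}=\exp_{x^k}(-t_k\operatorname{grad}f(x^k)), \tag{2}$$
where the stepsizes $t_k>0$ are bounded and, for a fixed $\alpha\in(0,1)$,
$$f(x^{k+1})\le f(x^k)-\alpha t_k\|\operatorname{grad}f(x^k)\|^2. \tag{3}$$
The *Armijo search* takes the largest $t_k\in\{1,\frac12,\frac14,\dots\}$ satisfying (3).

We will use three elementary facts.

- If $q\neq x$ and $d(q,o)\le d(x,o)$, then the angle at $x$ between $q$ and $o$ is acute, and the open segment $(x,q)$ lies in the open ball of radius $d(x,o)$ about $o$.
- A complete totally geodesic hypersurface divides $M$ into two convex halves.
- If a closed convex set has smooth boundary near $q$, then every point of the outer normal ray at $q$ projects to $q$.

The sets $C_i$ are *boundedly linearly regular* if on each bounded set one has $\operatorname{dist}(\cdot,C)\le\sigma\max_id_i$ for some $\sigma>0$.

**Proposition 2.1** *If $C$ has an interior point, then the sets $C_i$ are boundedly linearly regular.*

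*Proof* Let $\bar B(o,r)\subset C$ and $R>0$. Let $L\ge1$ be a Lipschitz constant of $\exp_p$ on vectors of norm at most $R+r$, valid for all $p\in\bar B(o,R)$. For $x\in\bar B(o,R)\setminus C$ put $\delta=\max_id_i(x)$ and $s=L\delta/r$. We claim that $\operatorname{dist}(x,C)\le sR$, which gives $\sigma=LR/r$.

This is clear if $s\ge1$. Otherwise, fix $i$ and let $p=P_i(x)\in\bar B(o,R)$. Let $x_s$ and $p_s$ be the points at fraction $s$ of the segments from $x$ and $p$ to $o$. Then $d(x_s,p_s)\le\delta$. Since $\exp_p^{-1}$ is nonexpansive,
$$\|s^{-1}\exp_p^{-1}x_s-\exp_p^{-1}o\|\le\delta/s=r/L.$$
Thus $b=\exp_p(s^{-1}\exp_p^{-1}x_s)$ lies in $\bar B(o,r)$, and $x_s\in[p,b]\subset C_i$. As $i$ is arbitrary, $x_s\in C$. □

## 3 Convergence on Hadamard Surfaces

The next lemma compares $f(x)$ with the value of $f$ at a point that is at least as far from a given solution.

**Lemma 3.1** *Let $\dim M=2$, $o\in C$, $x\notin C$ and $g=\|\operatorname{grad}f(x)\|$. If $f(x')\le f(x)$ and $d(x',o)\ge d(x,o)$, then*
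$$f(x)-f(x')\le32a^{-3}g^2\qquad\text{or}\qquad f(x)\le16a^{-2}g\,d(x,x'). \tag{4}$$

*Proof* Assume $x'\ne x$. Write $v_i=v_i(x)$, $v=\sum\alpha_iv_i$ and $n_i=v_i/\|v_i\|$, with $n_i=0$ if $v_i=0$. Convexity gives $d_i(\exp_xw)\ge\|v_i\|-\langle n_i,w\rangle$. Hence, for $q=\exp_xw$,
$$f(q)\ge f(x)-\langle v,w\rangle+\frac12\sum_i\alpha_i\big(d_i(q)-d_i(x)\big)^2, \tag{5}$$
$$f(q)\ge\hat f(w):=\frac12\sum_i\alpha_i\big(\|v_i\|-\langle n_i,w\rangle\big)_+^2. \tag{6}$$

Let $V=\sum\alpha_i\|v_i\|$, so that $V^2\ge2af(x)$. If $g\ge aV/8$, then $f(x)\le32a^{-3}g^2$ and we are done. Suppose that $g<aV/8$.

Put $w=\exp_x^{-1}x'$. Choose an orthonormal basis $e,e^\perp$ of $T_xM$ such that $e$ points to $o$ and $\langle w,e^\perp\rangle\ge0$. Write $v_i=p_ie+q_ie^\perp$. Since $d(P_ix,o)\le d(x,o)$, every $p_i$ is nonnegative. Therefore
$$\sum\alpha_ip_i\le g,\qquad\Big|\sum\alpha_iq_i\Big|\le g,\qquad\sum\alpha_i|q_i|\ge V-g.$$
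The weighted means of the positive parts and of the negative parts of the $q_i$ are thus both at least $(V-2g)/2\ge V/4$. So there are indices $i,j$ with $q_i\ge V/4$ and $q_j\le-V/4$. Moreover $p_i,p_j\le g/a\le V/8$. Consequently $v_i$ and $v_j$ lie on opposite sides of $e$ and make angles in $[\pi/3,\pi/2]$ with it.

*Case 1: $\angle(w,e)\le\pi/3$.* As a point moves along the segment $[o,P_ix]\subset C_i\cap\bar B(o,d(x,o))$, its direction from $x$ moves continuously from $e$ to $n_i$, always at an acute angle with $e$. So the ray from $x$ through $x'$ meets this segment at some point $q$. The open segment $(x,q)$ lies in the open ball, which does not contain $x'$. Hence $q\in[x,x']$ and $f(q)\le f(x)$. Since $d_i(q)=0$, (5) gives
$$g\,d(x,x')\ge\tfrac a2\|v_i\|^2\ge aV^2/32\ge a^2f(x)/16.$$

*Case 2: $\angle(w,e)>\pi/3$.* Let $w'=w$ if $\langle w,e\rangle\ge0$, and $w'=w-\langle w,e\rangle e$ otherwise. As $\hat f$ is nonincreasing in the direction $e$, we have $\hat f(w)\ge\hat f(w')$. Also $\langle n_j,w'\rangle\le-\|w'\|/2$. Expand the $j$th term of $\hat f(w')$ and bound the others below by their linearizations at $0$. By (6),
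$$f(x')\ge f(x)-g\|w'\|+\tfrac a8\|w'\|^2\ge f(x)-2g^2/a.\qquad\square$$

**Theorem 3.1** *Let $M$ be a Hadamard surface, let $C\neq\emptyset$, and let $\{x^k\}$ satisfy (2) and (3) with $t_k\le\bar t$.*

(i) *There is $\Theta$, depending only on $a$, $\alpha$ and $\bar t$, such that $d(x^k,o)\le\Theta\,d(x^0,o)$ for all $k$ and all $o\in C$.*

(ii) *If $\inf_kt_k>0$, or if the Armijo search is used, then $\{x^k\}$ converges to a point $x^*\in C$.*

(iii) *If, in addition, the sets are boundedly linearly regular, then $f(x^k)$ and $d(x^k,x^*)$ are $O(q^k)$ for some $q\in(0,1)$.*

*Proof* Write $f_k=f(x^k)$, $g_k=\|\operatorname{grad}f(x^k)\|$, $s_k=t_kg_k$ and $D_k=d(x^k,o)$. The sequence becomes constant if it reaches $C$. Before that, $g_k>0$ and
$$s_k\le\frac{f_k-f_{k+1}}{\alpha g_k},\qquad s_k\le\bar t\sqrt{2f_k}. \tag{7}$$

(i) Put $c_1=4\sqrt{32a^{-3}}/\alpha$, $c_2=16/(\alpha a^2)$ and $\eta=1/(2c_2+1)$. Suppose that $l\le N$, that $f_N\ge(1-\eta)f_l>0$, and that $D_N\ge D_k$ for $l\le k\le N$. Let $L=\sum_{k=l}^{N-1}s_k$. For $l\le k<N$, Lemma 3.1 applies to $x=x^k$ and $x'=x^N$, and $d(x^k,x^N)\le L$. In either alternative of (4), (7) yields
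$$s_k\le\frac{c_1}2\Big(\sqrt{f_k-f_N}-\sqrt{f_{k+1}-f_N}\Big)+c_2L\,\frac{f_k-f_{k+1}}{(1-\eta)f_l}.$$
Summing, we get $L\le\frac12c_1\sqrt{f_l}+\frac12L$. Hence
$$D_N\le D_l+c_1\sqrt{f_l}. \tag{8}$$

Let $l_0=0$, and let $l_{j+1}\le\infty$ be the first index $k$ with $f_k<(1-\eta)f_{l_j}$. For $l_j\le k<l_{j+1}$, apply (8) with $l=l_j$ and with $N$ maximizing $D$ over $[l_j,k]$. Allowing for one more step by (7), we obtain
$$D_k\le D_{l_j}+(c_1+\sqrt2\,\bar t)\sqrt{f_{l_j}}\qquad(l_j\le k\le l_{j+1}).$$
Since $f_{l_j}\le(1-\eta)^jf_0$ and $f_0\le D_0^2/2$, summing a geometric series proves (i).

(ii) By (i), the iterates and the trial points of the Armijo search lie in a ball, on which $\operatorname{grad}f$ is Lipschitz. So in both cases $t_k\ge t_*>0$. Then (3) gives $g_k\to0$, and there is a cluster point $x^*\in C$. Applying (i) from the index $k$ on gives $d(x^j,x^*)\le\Theta d(x^k,x^*)$ for $j\ge k$. Thus $x^k\to x^*$.

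(iii) We have $\operatorname{dist}(x^k,C)\le\sigma\sqrt{2f_k/a}$, and convexity gives $f_k\le g_k\operatorname{dist}(x^k,C)$. Hence $g_k^2\ge af_k/(2\sigma^2)$, and $f_k$ decays geometrically by (3). Finally, (i) applied from the index $k$ on, with $o$ the projection of $x^k$ onto $C$, gives $d(x^k,x^*)\le(1+\Theta)\operatorname{dist}(x^k,C)$. □

## 4 Two Deformations of Hyperbolic Space

In the example, the iterates move in a thin gap between $C_1$, which lies above, and $C_2$, which lies below. The vertical parts of $v_1$ and $v_2$ almost cancel. The horizontal part of $v_2$ is tiny, but it turns the step slightly away from the horizontal direction of $v_1$. We concentrate negative curvature between these two directions. This leaves both projections unchanged and deflects the step by a definite angle (Sect. 4.2). A separate deformation, away from the iterates, makes room for a Slater point (Sect. 4.1).

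We use coordinates $z=(\xi,y)$ on $\mathbb H^2$ and $(u,z)$ on $\mathbb H^3$, with metrics
$$g_{\mathbb H^2}=dy^2+\cosh^2y\,d\xi^2,\qquad g_{\mathbb H^3}=du^2+\cosh^2u\;g_{\mathbb H^2}.$$
A nonzero vector tangent to $\mathbb H^2$ has *inclination* $\varphi$ if it is a positive multiple of $\cos\varphi\,\partial_\xi/\cosh y-\sin\varphi\,\partial_y$. Along a geodesic segment, the inclination of the velocity changes by at most the length of the segment.

Given $\alpha\in(0,1)$, take an odd integer $m\ge5$. Define $\lambda=m-1$, $y_0=\operatorname{arsinh}\sqrt m>1$, and acute angles $\beta,\beta'$ by
$$\tan\beta=\frac{2m+1}{(m-1)\sqrt m},\qquad\tan\beta'=\frac{\cosh1}{\sqrt{m-\sinh^21}}.$$
Then $\tan\beta'<2/\sqrt m<\tan\beta$, so $\beta'<\beta$. We fix $m$ so large that
$$\cos\beta>\alpha. \tag{9}$$
Let
$$K=\{y\le y_0\}\subset\mathbb H^2,\qquad\psi_0(r)=\sinh r\tanh^mr,\qquad F(\xi,y)=e^{-\lambda\xi}\psi_0(y).$$
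The set $K$ is the intersection of the half-planes $\tanh y\le\tanh y_0\cosh(\xi-\tau)$, $\tau\in\mathbb R$. On $\partial K$, the vector $-\nabla F$ has inclination $\beta$, because $\psi_0'/\psi_0=(\cosh^2y+m)/(\sinh y\cosh y)$. Its norm there is a constant multiple of $F$.

### 4.1 A Deformation near the Axis

Let $r$ be the distance to the axis $\{u=y=0\}$ of $\mathbb H^3$, so that $\cosh r=\cosh u\cosh y$. Then $g_{\mathbb H^3}=g_N+\cosh^2r\,d\xi^2$, where $g_N=du^2+\cosh^2u\,dy^2$ is a hyperbolic plane with polar coordinates $(r,\vartheta)$.

**Lemma 4.1** *The metric of $\mathbb H^3$ can be changed inside $\{r\le2/3\}$, by a bounded factor, into that of a Hadamard manifold $M_0$ with curvature at most $-1/2$ and the following properties.*

(i) *There is a positive definite tensor $A$, equal to the metric for $r\ge2/3$, such that $\operatorname{Hess}(\sinh u)=\sinh u\cdot A$.*

(ii) *There is a smooth even function $\psi$, with $\psi(0)<0$ and $\psi=\psi_0$ on $[2/3,\infty)$, such that for $\Phi=e^{-\lambda\xi}\psi(r)-\sinh u$ the set $\{\Phi\le0\}$ is convex in $M_0$.*

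*Proof* Let $\zeta:\mathbb R\to[0,1]$ be smooth and even, equal to $1$ on $[0,1/3]$ and to $0$ on $[2/3,\infty)$. For small $\iota>0$ put
$$J(r)=\cosh r+\iota\,\zeta(r)\sqrt{r^2+\iota^4},\qquad H=J'/J,$$
and give $M_0$ the metric $g_N+J^2d\xi^2$. Abbreviate $s=\sinh r$, $c=\cosh r$ and $T=\tanh r$.

As $\iota\to0$, we have $J\to c$ in $C^1[0,1]$ and in $C^2[1/3,1]$. On $[0,1/3]$ we have $J'\ge s$ and $J''\ge c$. Hence $H/T\ge1-O(\iota)$ and $J''/J\ge1-O(\iota)$ everywhere. The curvature operator is diagonal in the polar frame, with sectional curvatures $-1$, $-J''/J$ and $-H/T$. This gives the curvature bound.

Since $\sinh u=s\sin\vartheta$, the Hessian formula for warped products gives (i) with $A=g_N+(H/T)J^2d\xi^2$.

For $G=e^{-\lambda\xi}\psi(r)$, let $Q[\psi]=e^{\lambda\xi}(\operatorname{Hess}G-GA)$. In the orthonormal frame along $r,\vartheta,\xi$, its only nonzero entries are
$$Q_{rr}=\psi''-\psi,\quad Q_{\vartheta\vartheta}=\frac{\psi'}T-\psi,\quad Q_{r\xi}=-\frac\lambda J(\psi'-H\psi),\quad Q_{\xi\xi}=\frac{\lambda^2\psi}{J^2}+H\Big(\psi'-\frac\psi T\Big).$$
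For $\psi=\psi_0$ we have $\psi_0'=T^m(c+m/c)$, $Q_{rr}=m(m+1)T^m/(sc^2)$ and $Q_{\vartheta\vartheta}=(m+1)T^m/s$. Moreover,
$$\frac{Q_{rr}Q_{\xi\xi}-Q_{r\xi}^2}{T^{2m}}=\frac{m(m+1)}{c^2}\Big(\frac{\lambda^2}{J^2}+\frac m{c^2}\frac HT\Big)-\frac{\lambda^2}{J^2}\Big(c+\frac mc-Hs\Big)^2.$$
When $J=c$ and $H=T$, the right side equals $(m+1)(m^2-\lambda^2)/c^4>0$. By the estimates above, it remains positive for all $r>0$ if $\iota$ is small. Fix such an $\iota$ with $\iota<\lambda^{-2}$. Then $Q[\psi_0]$ is positive definite for $r>0$.

As $r\to0$, the form $Q[-1]$ tends to the diagonal form with entries $1$, $1$ and $(J(0)J''(0)-\lambda^2)/J(0)^2$. The last entry is positive, since $J(0)J''(0)>1/\iota$. So $Q[-1]$ is positive definite on some interval $(0,r_1]$ with $r_1<1/3$.

Put $\psi=\psi_0-\eta\zeta$. For small $\eta>0$, compactness of $[r_1,2/3]$ shows that $Q[\psi]\ge0$ everywhere. Thus $\operatorname{Hess}\Phi\ge\Phi A$. It follows that $\Phi$ has no positive interior maximum on a nontrivial geodesic segment, which proves (ii). □

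### 4.2 Deflecting a Geodesic

A *cut* consists of a geodesic ray $R\subset\mathbb H^2$, a closed disc $D$ centered at the origin of $R$, and an angle $\omega\in(0,\pi)$. To *perform* the cut, we open $\mathbb H^2$ along $R$, glue in a hyperbolic sector of angle $\omega$, and smooth the vertex as follows.

**Lemma 4.2** *Suppose that the sets $R_k\cup D_k$ of a sequence of cuts are pairwise disjoint and locally finite. Then the vertices can be smoothed, each within the radius of its disc, so that the result is a Hadamard surface $\Sigma$ with curvature at most $-1$.*

*Proof* Let $\delta$ be the radius of a disc. Near the vertex the metric is $d\rho^2+c^2\sinh^2\rho\,d\chi^2$, with $\chi\in\mathbb R/2\pi\mathbb Z$ and $c=1+\omega/2\pi$. Choose $\rho_0<0$ with $\sinh(\delta/2-\rho_0)=c\sinh(\delta/2)$.

Convolve $\max\{\sinh(\rho-\rho_0),c\sinh\rho\}$ with a smooth even kernel $\kappa\ge0$, supported in $(-\delta/4,\delta/4)$ and normalized by $\int\kappa\cosh=1$. This convolution fixes the solutions of $j''=j$. So the resulting function $j$ satisfies $j''\ge j$ and $j\ge c\sinh\rho$. It equals $\sinh(\rho-\rho_0)$ near $\rho_0$, and $c\sinh\rho$ near $\delta$. Replace the singular disc by $d\rho^2+j^2d\chi^2$, $\rho_0\le\rho\le\delta$, which is smooth with curvature $-j''/j\le-1$.

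The surface $\Sigma$ is homeomorphic to the plane. Collapsing each sector onto its ray, and each set $\{\rho\le0\}$ to a point, gives a proper $1$-Lipschitz map $\Sigma\to\mathbb H^2$. Hence $\Sigma$ is complete. □

On $\{y\ge1\}$ define
$$\theta=\xi-\operatorname{arcosh}(\tanh y/\tanh1).$$
The level set $\Lambda_\tau=\{\theta=\tau\}$, called a *leaf*, is the half $\xi\ge\tau$ of the geodesic $\tanh y=\tanh1\cosh(\xi-\tau)$. Direct differentiation shows that $\nabla\theta$ has inclination $\beta'$ on $\partial K$. So, near $\partial K$, the function $\theta$ increases at a rate bounded away from $0$ in all directions with inclination close to $[0,\beta]$.

From now on $\varepsilon>0$ is sufficiently small. The threshold for $\varepsilon$, and the constants in $O(\cdot)$ and $\asymp$, depend only on $m$, the stepsize and the weights. In the next lemma they also depend on the constants in its hypotheses.

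**Lemma 4.3** *Let $y(z)=y_0+h$ with $0<h\le2\varepsilon^3$. Let $w_1\in T_z\mathbb H^2$ have norm $\asymp\varepsilon^2$ and inclination $\beta+O(\varepsilon)$. Then there is $\tau>\theta(z)$ with the following property.*

*Let $I_1=[z,\exp_zw_1]$, let $I_2$ be the perpendicular from $z$ to $\Lambda_\tau$, and let $e$ be the initial unit vector of $I_2$. Let $w$ be a combination of $w_1$ and $e$ with positive coefficients, such that $\|w\|\asymp\varepsilon^2$ and the direction of $w$ is close enough to that of $w_1$ (depending on $z$ and $w_1$). Then there are a cut $(R,D,\omega)$ and a point $z^+$ such that:*

(i) *$y(z^+)=y_0+\varepsilon^3$, and both $\xi(z^+)-\xi(z)$ and $\theta(z^+)-\theta(z)$ are positive and $\asymp\varepsilon^2$;*

(ii) *$R\cup D\subset\{y>y_0,\ \tau<\theta<\theta(z^+)\}$;*

(iii) *$I_1$ ends in the interior of $K$, misses $R\cup D$, and lies in $K\cup\{\theta(z)\le\theta\le\theta(z^+)\}$, while $I_2\subset\{y>y_0,\ \theta(z)\le\theta\le\tau\}$;*

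(iv) *once the cut is performed, the geodesic $\exp_z(sw)$, $0\le s\le1$, ends at $z^+$ with inclination $O(\varepsilon)$; it avoids the smoothed disc, and outside the new sector it lies in $\{\theta(z)\le\theta\le\theta(z^+)\}$.*

*Proof* Let $p^0\in I_1$ be at distance $h/2$ from $z$. Then $\theta(p^0)>\theta(z)$, and we take $\tau$ strictly between these values. The segment $I_2$ has length at most $h/2$ and inclination $\beta'+O(\varepsilon)$. This gives the assertion on $I_2$. Since $\beta'<\beta$, it also shows that $w$ has strictly smaller inclination than $w_1$.

Let $p$ be the point at distance $h/2$ from $z$ on the bisector of $w$ and $w_1$. If these directions are close enough, then $\theta(p)>\tau$. Let $R$ be the part of the leaf through $p$ on which $y\ge y(p)$, and note that $y(p)>y_0$.

Put $z^*=\exp_zw$, computed in $\mathbb H^2$. Both $[z,z^*]$ and $I_1$ cross the leaf through $p$ transversally near $p$. The first crosses above $p$, hence on $R$. The second crosses below $p$, so it misses $R$.

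We have $\rho:=d(p,z^*)\asymp\varepsilon^2$, and the direction from $p$ to $z^*$ has inclination $\beta+O(\varepsilon)$. The point at distance $\rho$ from $p$ in the direction of inclination $\varphi$ has $y$-coordinate $y(p)-\rho\sin\varphi+O(\rho^2)$. By continuity, this equals $y_0+\varepsilon^3$ for some $\varphi=O(\varepsilon)$. Call that point $z^+$. It satisfies (i).

Let $\omega=\beta+O(\varepsilon)$ be the angle at $p$ between $z^+$ and $z^*$. Since $\theta(p)=\theta(z)+O(\varepsilon^3)$, we can take the disc $D$ about $p$ so small that (ii) holds and $D$ misses $I_1\cup[z,z^*]$. Along $I_1$ the coordinate $y$ decreases at the rate $\sin\beta+O(\varepsilon)$. So only an initial piece of length $O(\varepsilon^3)$ is outside the interior of $K$, and (iii) follows.

For (iv), use polar coordinates at $p$, with the angle $\chi$ measured from $R$ in the sense of increasing inclination. The ray $R$ starts with inclination $\beta'-\pi/2+O(\varepsilon)$. Hence
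$$\chi(z)<0<\chi(z^+)=\chi(z^*)-\omega,$$
and $\chi$ increases along $[z,z^*]$.

After the cut, let the new sector occupy $0\le\chi\le\omega$. A point with former angle $\chi>0$ then has angle $\chi+\omega$. The curve with the same polar equation as $[z,z^*]$ avoids the smoothed disc and is still a geodesic, but it now ends at $z^+$.

Before the sector, this curve is a piece of $[z,z^*]$. After the sector, it is a hyperbolic segment whose line passes within $h/2$ of $p$, so its inclination is $\varphi+O(h/\rho)+O(\rho)=O(\varepsilon)$. On both pieces $\theta$ increases, and (iv) follows. □

## 5 Divergence in Dimension Three

Fix weights $\alpha_1,\alpha_2$ and a stepsize $t\in(0,2)$. We first define the iterates and the cuts by computations in $M_0$. Afterwards we build the manifold and the sets.

For a surface $S$, consider $\mathbb R\times S$ with the metric $du^2+\cosh^2u\,g_S$. We write $(\nu,W)$ for the vector $\nu\partial_u+W/\cosh u$, whose squared norm is $\nu^2+\|W\|^2$. A geodesic with this initial velocity projects to the geodesic of $S$ with direction $W$. If $\ell$ is arclength along the projection, then $u''=\sinh u\cosh u\,\ell'^2$ and $\ell'\cosh^2u$ is constant. So, when $u$, $\nu$ and $W$ are $O(\varepsilon)$,
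$$\exp_{(u,z)}(\nu,W)=(u^+,\exp_z(\varrho W)),\qquad u^+=u+\nu+O(\varepsilon^3),\quad\varrho=1+O(\varepsilon^2). \tag{10}$$
The final velocity has vertical part $\nu+O(\varepsilon^3)$. The numbers $u^+$ and $\varrho$ depend only on $u$, $\nu$ and $\|W\|$, and not on $S$.

### 5.1 The Sequence

Call $x=(u,z)$ *admissible* if $\varepsilon=F(z)$ is below our threshold and
$$0<y(z)-y_0\le2\varepsilon^3,\qquad|u-\alpha_1\varepsilon|\le\varepsilon^{5/2}. \tag{11}$$
Admissible points exist, since $F\to0$ as $\xi\to\infty$ with $y$ bounded. Let $x^0$ be one. Given an admissible $x^k=x=(u,z)$, with $\varepsilon=\varepsilon_k$, we define $x^{k+1}$ in three steps.

**Step 1: the first projection.** Let $q_1^k$ be the projection of $x$ onto $\{\Phi\le0\}$ in $M_0$. Near $x$, the function $e^{-\lambda\xi}\psi(r)$ is even in $u$, equals $F$ at $u=0$, and has derivatives of size $O(\varepsilon)$. Hence
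$$\Phi(x)=\varepsilon-u+O(\varepsilon^3)>0,\qquad\operatorname{grad}\Phi(x)=(-1,\nabla F(z))+O(\varepsilon^2).$$
Also $\Phi(2\varepsilon,z)<0$, so $d(x,q_1^k)=O(\varepsilon)$.

The segment from $q_1^k$ to $x$ starts in the direction of $\operatorname{grad}\Phi$, and $\operatorname{Hess}\Phi=O(\varepsilon)$ along it. Therefore its length is $\Phi(x)+O(\varepsilon^3)$, and its final unit tangent is $\operatorname{grad}\Phi(x)+O(\varepsilon^2)$. Thus
$$v_1^k:=\exp_x^{-1}q_1^k=(\varepsilon-u)\,(1,-\nabla F(z))+O(\varepsilon^3). \tag{12}$$
By (10), the segment $[x,q_1^k]$ projects to a segment $I_1^k=[z,\exp_zw_1]$, with $w_1$ as in Lemma 4.3. Let $\tau_k$, $I_2^k$ and $e$ be given by that lemma, and let $\delta_k>0$ be the length of $I_2^k$.

**Step 2: the second projection.** Let $\rho_k$ be the signed distance in $\mathbb H^2$ to the line containing $\Lambda_{\tau_k}$, taken positive at $z$. For $b>0$, the function
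$$\sinh u+b\cosh u\sinh\rho_k \tag{13}$$
is the restriction of a linear form to the hyperboloid model of $\mathbb H^3$. It is positive at $x$, and the set where it is nonpositive is a half-space.

Let $q_2^k$ be the projection of $x$ onto this half-space, and put $v_2^k=\exp_x^{-1}q_2^k$. This vector is a negative multiple of the gradient of (13) at $x$, so its horizontal part is a positive multiple of $e$. As $b\to0$, it tends to $(-u,0)$.

Put $v^k=\alpha_1v_1^k+\alpha_2v_2^k$. Apply (10) to $tv^k=(\nu,W)$, obtaining $u^+$ and $w=\varrho W$. We fix $b=b_k>0$ so small that the following conditions hold.

- We have $\|v_2^k-(-u,0)\|\le\varepsilon^3$.
- The $\mathbb H^2$-component $\hat z^k$ of $q_2^k$ lies in the first half of $I_2^k$.
- The direction of $w$ is as close to that of $w_1$ as Lemma 4.3 requires.
- With $B$ the length of a leaf between the levels $y=1$ and $y=y_0+1$,
$$b_k\sinh B\le b_j\sinh(\delta_j/2)\qquad\text{for all }j<k. \tag{14}$$

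By (11) and (12),
$$v^k=\big(\alpha_1\varepsilon-u,\ -\alpha_1\alpha_2\,\varepsilon\nabla F(z)\big)+O(\varepsilon^3). \tag{15}$$
In particular $\|w\|\asymp\varepsilon^2$, so Lemma 4.3 applies to $w$.

**Step 3: the next point.** The lemma gives a cut $(R_k,D_k,\omega_k)$ and a point $z^+$. Set $x^{k+1}=(u^+,z^+)$. By Lemma 4.3(i),
$$\varepsilon_k-\varepsilon_{k+1}>0,\qquad\varepsilon_k-\varepsilon_{k+1}\asymp\varepsilon_k^3. \tag{16}$$
Together with (10) and (15), this gives
$$u^+-\alpha_1\varepsilon_{k+1}=(1-t)(u-\alpha_1\varepsilon_k)+O(\varepsilon_k^3).$$
Since $|1-t|<1$, the point $x^{k+1}$ is admissible, and the induction continues.

Write $x^k=(u_k,z^k)$. By (16), $\varepsilon_{k+1}^{-2}-\varepsilon_k^{-2}\asymp1$. Therefore
$$\varepsilon_k^2\asymp(k+\varepsilon_0^{-2})^{-1},\qquad\xi(z^k)\to\infty,\qquad\theta(z^k)\to\infty. \tag{17}$$

### 5.2 The Manifold and the Sets

**Theorem 5.1** *Let $\alpha\in(0,1)$, $t\in(0,2)$, and $\alpha_1,\alpha_2>0$ with $\alpha_1+\alpha_2=1$. There are a three-dimensional Hadamard manifold $M$ with sectional curvature at most $-1$, closed convex sets $C_1,C_2\subset M$ and a point $x^0$ such that the following hold for the sequence (2) with $t_k\equiv t$.*

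(i) *The set $C=C_1\cap C_2$ has an interior point. In particular, the sets are boundedly linearly regular.*

(ii) *Inequality (3) holds for every $k$. So, for $t=1$, the sequence is the one produced by the Armijo search.*

(iii) *We have $d(x^k,x^0)\to\infty$ and $\inf_k\operatorname{dist}(x^k,C)>0$, and $kf(x^k)$ stays between two positive constants for $k\ge1$.*

*Proof* Multiplying the metric by a constant affects neither (2) nor (3). So it suffices to obtain curvature at most $-1/2$.

*The manifold.* By Lemma 4.3(ii),
$$R_k\cup D_k\subset\{y>y_0,\ \theta(z^k)<\theta<\theta(z^{k+1})\}.$$
These sets are disjoint, and they are locally finite by (17). Let $\Sigma$ be the surface given by Lemma 4.2.

By Lemma 4.3, no cut meets $K$, a segment $I_1^k$ or $I_2^k$, or a leaf $\Lambda_\tau$ with $\theta(z^k)\le\tau\le\tau_k$. The geodesic of Lemma 4.3(iv) at stage $k$ meets only the $k$th cut. We may therefore regard all these objects as lying in $\Sigma$.

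The warped product $du^2+\cosh^2u\,g_\Sigma$ on $\mathbb R\times\Sigma$ is complete and has curvature at most $-1$ [4]. The tube $\{r\le2/3\}$ lies in the interior of $\mathbb R\times K$, and there we change the metric as in Lemma 4.1. The result is a Hadamard manifold $M$ with curvature at most $-1/2$. On $M$ we still have $\operatorname{Hess}(\sinh u)=\sinh u\cdot A$, where $A$ is the metric outside the tube.

*The set $C_1$.* The set $\mathbb R\times K$ is convex in $M_0$, being an intersection of half-spaces bounded by totally geodesic planes that miss the tube. Hence
$$C_1=(\mathbb R\times K)\cap\{\Phi\le0\}$$
is convex in $M_0$. The manifolds $M$ and $M_0$ agree near $\mathbb R\times K$, and geodesic segments in $M$ are unique. So $C_1$ is convex in $M$.

*The set $C_2$.* Extend the leaf $\Lambda_{\tau_k}$ to a complete geodesic $L_k$ of $\Sigma$. As $K$ is convex in $\Sigma$, the set $L_k\cap K$ is the part in $K$ of the line $\tanh y=\tanh1\cosh(\xi-\tau_k)$.

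Outside $K$, the geodesic $L_k$ consists of two rays. The first is $\Lambda_{\tau_k}\setminus K$. It separates $\Sigma\setminus K$ into a rear part and a front part, and the front part contains $\hat z^j$ for all $j>k$. The second ray starts on the rear side and cannot cross the first, so it stays there.

Consequently, the union of the front part with $K\cap\{\tanh y<\tanh1\cosh(\xi-\tau_k)\}$ is connected and misses $L_k$. Let $S_k$ be the closed half-plane bounded by $L_k$ that contains this union. Then
$$\{y\le1\}\subset S_k,\qquad\hat z^j\in S_k\quad(j>k). \tag{18}$$
Put
$$\phi_k=\sinh\operatorname{dist}_\Sigma(\cdot,S_k),\qquad\Psi_k=\sinh u+b_k\cosh u\cdot\phi_k,\qquad C_2=\bigcap_k\{\Psi_k\le0\}.$$

Outside $S_k$, Hessian comparison for the distance to a geodesic gives $\operatorname{Hess}_\Sigma\phi_k\ge\phi_kg_\Sigma$. The region $\mathbb R\times(\Sigma\setminus S_k)$ misses the tube, and on it
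$$\operatorname{Hess}\Psi_k-\Psi_k\,g_M=b_k\cosh u\,(\operatorname{Hess}_\Sigma\phi_k-\phi_kg_\Sigma)\ge0.$$
So $\Psi_k$, restricted to a nontrivial geodesic segment, has no positive interior maximum in this region. Nor can it have one in $\mathbb R\times S_k$. Indeed, $\sinh u\le\Psi_k$ with equality there, so $\sinh u$ would have such a maximum too, contrary to $\operatorname{Hess}(\sinh u)=\sinh u\cdot A$. Thus each set $\{\Psi_k\le0\}$ is convex, and $C_2$ is closed and convex.

*The projections.* The segments $[x^k,q_1^k]$ and $[x^k,q_2^k]$ lie over $I_1^k$ and $I_2^k$, so they are geodesics of $M$. The point $q_1^k$ is interior to $\mathbb R\times K$, and the first segment is an outer normal of $C_1$ at that point. Hence $P_1(x^k)=q_1^k$.

Near $q_2^k$, the function $\Psi_k$ coincides with (13), because the perpendiculars to $\Lambda_{\tau_k}$ close to $I_2^k$ miss all cuts. So $q_2^k$ is the projection of $x^k$ onto $\{\Psi_k\le0\}$. It remains to check that $\Psi_j(q_2^k)\le\Psi_k(q_2^k)=0$ for $j\ne k$. If $j<k$, then $\phi_j(\hat z^k)=0$ by (18). If $j>k$, the leaf through $\hat z^k$ reaches $\{y\le1\}\subset S_j$ within length $B$, and (14) gives
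$$b_j\phi_j(\hat z^k)\le b_j\sinh B\le b_k\sinh(\delta_k/2)\le b_k\phi_k(\hat z^k).$$
Thus $q_2^k\in C_2$, and $P_2(x^k)=q_2^k$.

By (1), $-\operatorname{grad}f(x^k)=v^k$. By (10) and Lemma 4.3(iv), $\exp_{x^k}(tv^k)=x^{k+1}$ in $M$. So $\{x^k\}$ is the sequence (2).

*Proof of (i).* On the axis we have $\Phi<0$, so $C_1$ contains a neighborhood of the axis. By (18), $C_2\supset\{u\le0,\ y\le1\}$. Hence $C$ has an interior point, and Proposition 2.1 applies.

*Proof of (ii).* Let $\gamma(s)=\exp_{x^k}(stv^k)$. Recall that $\|v^k\|\asymp\varepsilon_k^2$. The vector $\gamma'(1)$ has norm $t\|v^k\|$ and vertical part $O(\varepsilon_k^{5/2})$. By Lemma 4.3(iv), its horizontal part has inclination $O(\varepsilon_k)$.

By (15) and (16), the vector $v^{k+1}$ has norm $(1+O(\varepsilon_k))\|v^k\|$ and vertical part $O(\varepsilon_k^{5/2})$. Its horizontal part has inclination $\beta+O(\varepsilon_k)$. Convexity of $f\circ\gamma$ now gives
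$$f(x^{k+1})-f(x^k)\le-\langle v^{k+1},\gamma'(1)\rangle=-t\|v^k\|^2\big(\cos\beta+O(\varepsilon_k)\big).$$
By (9), this implies (3) for all $k$, provided the threshold for $\varepsilon$ is small enough.

*Proof of (iii).* By (17), the sequence leaves every compact set. At a point of $C$ we have $e^{-\lambda\xi}\psi(r)\le\sinh u\le0$, which forces $r<2/3$. Every path from $x^k$ to $C$ therefore crosses the slab $\{1\le y\le y_0\}$, so $\operatorname{dist}(x^k,C)\ge y_0-1$. Finally, $\|v_1^k\|\asymp\|v_2^k\|\asymp\varepsilon_k$. Hence $f(x^k)\asymp\varepsilon_k^2$, and (17) completes the proof. □

**Corollary 5.1** *Fix $d\ge1$, $n\ge2$, the weights and the Armijo parameter. The following assertions are equivalent.*

(i) *$d\le2$.*

(ii) *On every $d$-dimensional Hadamard manifold, for all closed convex sets $C_1,\dots,C_n$ with $C\ne\emptyset$, the Armijo gradient method for (1) converges to a point of $C$ from every starting point.*

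(iii) *The same holds for all such sets for which $C$ has an interior point.*

*Proof* Theorem 3.1 shows that (i) implies (ii); for $d=1$, take the product with a line. Clearly (ii) implies (iii). If $d\ge3$, apply Theorem 5.1 with $t=1$ and weights $\alpha_1$ and $1-\alpha_1$. Put $C_2=\dots=C_n$, and multiply the manifold and the sets by $\mathbb R^{d-3}$. This violates (iii). □

**Remark 5.1** For $t=1$, it follows from [8] that the curvature of $M$ is unbounded below, as it must be in any such example. The example also shows that the cluster point hypothesis of [15] cannot be omitted, even for the function (1) under the Slater condition. For the same two sets, the gradient curves of $f$ and the alternating projections do converge [7, Lemma 3.6 and Corollary 5.1].

## 6 Conclusion

For the Armijo gradient method, the compactness hypothesis of [7, Theorem 5.1] can be deleted on all Hadamard manifolds of a given dimension exactly when that dimension is at most two. In higher dimensions, neither the Slater condition nor an Armijo parameter close to one can replace it.

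Our manifold depends on the parameters of the method, and divergence is proved for a particular starting point. We do not claim that $\operatorname{grad}f$ is globally Lipschitz, so the example does not address stepsizes computed from a global Lipschitz constant. Whether an open set of starting points can diverge for the function (1) is left open.
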